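# Communication and Privacy Limits for the Global Optimal Controller of Nonlinear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much agents with private dynamics must communicate, and disclose to non-neighbors, to compute a globally near-optimal control on a fixed connected graph. Each agent has $n\ge3$ states, at least $n-1$ inputs, $C^r$-bounded control-affine dynamics with $r\ge3$, and a positive minimum speed. The quadratic cost is public and has a block-diagonal control weight. For cost accuracy $\varepsilon$, the worst-case number of bits is $\varepsilon^{-\alpha}$ up to logarithmic factors, where
$$\alpha=\max\Big\{\frac{n-1}{r},\ \frac{n}{r+1/2}\Big\}.$$
The information that a single agent must learn about its non-neighbors is zero on complete graphs. It has order $\varepsilon^{-1/(2r+8)}$ on the other graphs with a dominating vertex or a dominating 2-connected subgraph. On all remaining graphs it is $\varepsilon^{-\alpha}$ up to logarithmic factors. If accuracy is measured on the control, no uniform bound on communication exists, even when the Hamilton–Jacobi–Bellman equation has a smooth solution. On the remaining graphs, the same holds for the disclosed information.

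## 1. Introduction

Cooperating vehicles and industrial plants often have a common objective but different owners. Their globally optimal control depends on every model, while each owner wishes to disclose its model to a few trusted partners only.

Li, Yang, Zhang, Li and Xu [1] formulated this problem for control-affine agents with a quadratic cost. An agent's dynamics may be shared with its neighbors and should remain unknown to all other agents. Assuming that the Hamilton–Jacobi–Bellman (HJB) equation has a classical solution, they proposed a distributed iteration for approximating the optimal control. They did not quantify how much is transmitted, or how much the relayed messages reveal.

Limits on information have been studied for several related problems. Tsitsiklis and Luo [2] bounded the communication needed to minimize a sum of two convex functions. Chow and Tsitsiklis [3] bounded the number of model evaluations needed for dynamic programming. Langbort and Delvenne [4] studied linear quadratic design with limited model information. Wong and Baillieul [5] studied the control cost of coordinating through a shared plant. Shihab [6] proved round and bit lower bounds for distributed dynamic programming on finite state spaces.

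The closest results on privacy concern connectivity. Gupta, Gade, Chopra and Vaidya [7] protected polynomial coefficients of private costs against agents that do not form a vertex cut. Bläser, Jakoby, Liśkiewicz and Manthey [8, 9] characterized private computation of discrete functions on graphs that are not 2-connected, and measured the information lost on them.

These results do not give the limits for the problem in [1]. Its private data are vector fields, which affect the cost only along trajectories. Moreover, neighbors are trusted, so 2-connectivity is not the right condition.

This paper gives lower bounds for all protocols and upper bounds with the same exponents. They hold for $C^r$-bounded agents with a minimum speed, under the assumptions of Section 2.

1. For cost accuracy $\varepsilon$, the communication exponent is $\alpha$. This is smaller than the exponent $n/r$ for transmitting a model to accuracy $\varepsilon$, and its formula changes at $n=2r+1$.
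2. The least possible leakage divides connected graphs into three classes. The five-vehicle topology of [1] lies in the worst class.
3. With the control-error criterion and the classical-solution assumption of [1], communication has no uniform bound. On graphs of the worst class, neither does leakage.

The first two results do not assume a classical HJB solution.

Section 2 defines the problem, and Section 3 collects the tools. Section 4 gives the results, which Section 5 applies to the five-vehicle topology. The two longer proofs are in the Appendix.

*Notation.* $Z'$ is the transpose of $Z$, and $e_k$ is a standard basis vector of the required dimension. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean, $L^2$ and supremum norms. The $C^r$ norm is the largest supremum norm of a derivative of order at most $r$. The graph $\mathcal G$ is connected and undirected, with $N\ge2$ vertices and unweighted Laplacian $\mathcal L$. The neighbors of $i$ form $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Mutual information is $I(\cdot\,;\cdot)$, and $\ell=\log(1/\varepsilon)$.

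## 2. Problem formulation

Fix $T>0$ and integers $n\ge3$, $m\ge n-1$ and $r\ge3$. Agent $i$ obeys
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad x_i(0)=x_{i0},\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m. \tag{1}$$
Its private data are $D_i=(f_i,g_i,x_{i0})$. With $x$ and $u$ denoting the stacked state and control, the common cost is
$$J(u)=\frac12\int_0^T\big(x'Qx+u'Ru\big)\,dt. \tag{2}$$
Its minimum over $u\in L^2$ is $J^*$. An instance is *admissible* if the following conditions hold.

- **(A1)** $\|f_i\|_{C^r},\ \|g_i\|_{C^r},\ \|x_{i0}\|\le L$.
- **(A2)** $\|f_i(x)+g_i(x)v\|\ge1/L$ for all $x$ and $v$.
- **(A3)** $Q\succeq0$, with $Q_{ij}=0$ for $j\notin\bar{\mathcal N}_i$. Also $R=\operatorname{diag}(R_1,\dots,R_N)\succ0$ and $\|Q\|,\|R\|,\|R^{-1}\|\le L$.

Here $L$ is any sufficiently large constant, given $\mathcal G,n,m,r,T$. Positive constants $c,C,C_0,\dots$ depend only on these parameters and $L$. Throughout, $\varepsilon$ is sufficiently small.

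An admissible instance is *classical* if its value function belongs to $C^\infty([0,T]\times\mathbb R^{nN})$. The value function then solves the HJB equation classically, as assumed in [1].

**Information Structure:** The graph and the weights are public, and agent $i$ initially knows $D_i$. A *protocol* runs for a fixed finite number of rounds, called its *length*. In each round, every agent sends one bit to each neighbor. Local computation is unrestricted, and private and shared randomness are allowed. Finally, agent $i$ outputs a control $u_i$ on $[0,T]$. Its *view* consists of its messages and the randomness available to it.

Let $\mathcal F$ be a family of admissible instances with common weights. A protocol has *cost accuracy* $\varepsilon$ on $\mathcal F$ if, on each instance,
$$J(u)\le J^*+\varepsilon$$
with probability at least $0.9$. It has *control accuracy* $\varepsilon$ if the same holds for the event that $\|u-u^*\|_\infty\le\varepsilon$ for some optimal $u^*$.

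The *leakage* of a protocol on $\mathcal F$ is the supremum of
$$I(D;\text{view of agent }i).$$
The supremum runs over agents $i$ and finitely supported random instances $D\in\mathcal F$ in which the data $D_j$, $j\in\bar{\mathcal N}_i$, are nonrandom. Thus only information about non-neighbors is counted.

**Problem 1.** Consider protocols with cost accuracy $\varepsilon$ on all admissible instances with given weights. Let $\mathrm{Com}(\varepsilon)$ and $\mathrm{Leak}(\varepsilon)$ be the infima of their length and leakage, each taken for the worst weights. Determine the growth of these quantities as $\varepsilon\to0$.

**Remark 1.** Condition (A2) holds for constant-speed vehicles, and for time-varying agents once a clock is included in the state. It excludes vehicles that can stop. All lower bounds below remain valid for larger classes, including the class of [1] with private weights.

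**Remark 2.** Leakage is information-theoretic, and agents follow the protocol without colluding. Privacy based on computational hardness is a different question. The bounds on length apply to cryptographic protocols as well.

## 3. Preliminaries on global optimal controller and communication

We first record two standard facts about optimal controls.

**Lemma 1.** *Every admissible instance has an optimal control $u^*$. Together with its state $x$ and costate $p$, it satisfies $p(T)=0$ and*
$$\begin{aligned}u_i&=-R_i^{-1}g_i'(x_i)p_i,\qquad \dot x_i=f_i(x_i)+g_i(x_i)u_i,\\ -\dot p_i&=[\partial_{x_i}(f_i+g_iu_i)]'p_i+\sum_jQ_{ij}x_j,\end{aligned}\tag{3}$$
*where the derivative is taken with $u_i$ fixed. Moreover, $\|x\|_{C^{r+1}},\|p\|_{C^r}\le C_0$, and*
$$J(u)\le J^*+C\|u-u^*\|_2^2\qquad\text{if }\|u-u^*\|_2\le1. \tag{4}$$

***Proof.*** Existence and (3) are standard [10]. The inequality $J^*\le J(0)\le C$ bounds $\|u^*\|_2$. Gronwall's inequality then bounds $x$ and $p$, and differentiating (3) bounds their derivatives. The variational equations bound the second derivative of $J$ on bounded subsets of $L^2$. Since the first derivative vanishes at $u^*$, (4) follows. ∎

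**Lemma 2.** *Let an admissible instance have $C^\infty$ dynamics. Suppose that the cost from every initial pair $(t,x)$ is strongly convex in $u\in L^2(t,T)$, with a common modulus. Then the instance is classical and its optimal control is unique.*

***Proof.*** Rescale $[t,T]$ to $[0,1]$ and divide the cost by $T-t$. The resulting functional is smooth in $(u,t,x)$ and strongly convex in $u$, including at $t=T$. Its unique minimizer is smooth in $(t,x)$ by the implicit function theorem. ∎

In the *disjointness* problem, Alice holds $X\in\{0,1\}^M$ and Bob holds $Y\in\{0,1\}^M$. They must decide whether $X_k=Y_k=1$ for some $k$.

**Lemma 3.**

*(a) Let $j<k$. A $C^k$-bounded set of functions on a ball in $\mathbb R^q$ contains a $\delta$-net for the $C^j$ norm whose elements can be indexed by $C\delta^{-q/(k-j)}$ bits.*

*(b) Suppose that a randomized two-party protocol decides disjointness with error at most $1/3$ on every input. Let $\Pi$ be its transcript, including shared randomness. For some input distribution,*
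$$I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\ge cM.$$

*(c) On a 2-connected graph with at least three vertices, any function of inputs from finite sets can be computed privately. This means that every vertex learns the function value, and the law of its view depends only on that value and its own input.*

***Proof.*** Part (a) is the Kolmogorov–Tikhomirov bound [11], applied to derivatives of order at most $j$. Part (b) is due to Braverman [12], building on [13]. Part (c) is due to Ben-Or, Goldwasser and Wigderson [14] for complete graphs. A missing edge is simulated by splitting each message into two random XOR shares and sending them along internally disjoint paths; see also [8]. ∎

A *hub* is a single vertex, or a 2-connected subgraph with at least three vertices, in which every vertex outside it has a neighbor.

**Lemma 4.** *Suppose that $\mathcal G$ has no hub. Then there are a vertex set $\mathcal S$, agents $a\in\mathcal S$ and $b\notin\mathcal S$, and possibly equal agents $i,j$ with the following properties. Both $i$ and $j$ are endpoints of every edge leaving $\mathcal S$. Moreover, $a\notin\bar{\mathcal N}_i$ and $b\notin\bar{\mathcal N}_j$.*

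***Proof.*** Every vertex has a non-neighbor, since otherwise it is a hub. Suppose that some $v$ has non-neighbors $a,b$ in different components of $\mathcal G-v$. Then take $i=j=v$, and let $\mathcal S$ be the component containing $a$.

Otherwise, the non-neighbors of each cut vertex $v$ lie in one component $\mathcal C_v$ of $\mathcal G-v$. In the tree of blocks and cut vertices, direct the edge between $v$ and a block $\mathcal B$ toward $\mathcal B$ exactly when $\mathcal B-v\subset\mathcal C_v$. Every cut vertex has an outgoing edge, so some block $\mathcal B$ is a sink.

Each vertex outside $\mathcal B$ is separated from $\mathcal B-v$ by a cut vertex $v\in\mathcal B$. It lies outside $\mathcal C_v$ and is therefore adjacent to $v$. Since $\mathcal B$ is not a hub, it must be a bridge $\{i,j\}$. Each side of this bridge contains a further vertex, because neither $i$ nor $j$ is a hub. Let $\mathcal S$ be the side containing $j$. Choose $a\ne j$ in $\mathcal S$ and $b\ne i$ outside it. ∎

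Fix $\mathcal S,a,b$ as in Lemma 4 if there is no hub. Otherwise, fix any distinct $a,b$ and put $\mathcal S=\{a\}$.

**Lemma 5.** *Suppose that Alice converts $X$ into data $D_a$ and Bob converts $Y$ into data $D_b$, possibly using shared randomness. Suppose that, with fixed data for the other agents, the instance always lies in $\mathcal F$. Consider a protocol on $\mathcal F$ such that, once Alice has its output $u_a$, another $k_0$ bits decide disjointness with error at most $1/3$.*

*Then its length is at least $cM-Ck_0$. If $\mathcal G$ has no hub, so is its leakage.*

***Proof.*** Alice simulates $\mathcal S$ and Bob simulates the other agents. They exchange at most $C$ bits per round, so Lemma 3(b) gives the bound on length.

If there is no hub, the exchanged bits belong to the views of both $i$ and $j$. Condition on $Y$ and on the shared randomness of the conversion. Then only $D_a$ is random, and $a\notin\bar{\mathcal N}_i$. By data processing, $I(X;\Pi\mid Y)$ is at most the leakage plus $k_0$. Agent $j$ gives the same bound for $I(Y;\Pi\mid X)$. Apply Lemma 3(b). ∎

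## 4. Main result

All three theorems use the assumptions of Section 2. We begin with communication.

**Theorem 1.** *Let $\alpha=\max\{(n-1)/r,\ n/(r+1/2)\}$. On every connected graph,*
$$c\,\varepsilon^{-\alpha}\ell^{-\alpha/2}\le\mathrm{Com}(\varepsilon)\le C\,\varepsilon^{-\alpha}\ell^{\alpha+2}. \tag{5}$$
*The upper bound is attained deterministically. The lower bound holds for the consensus weights $Q=\mathcal L\otimes e_1e_1'$ and $R=I$, even when only two agents have unknown dynamics.*

***Proof.*** See Appendix A. ∎

The communication exponent is the same on all graphs. The leakage exponent is not.

**Theorem 2.**

*(i) If $\mathcal G$ is complete, then $\mathrm{Leak}(\varepsilon)=0$.*

*(ii) If $\mathcal G$ has a hub and is not complete, then*
$$c\,\varepsilon^{-1/(2r+8)}\le\mathrm{Leak}(\varepsilon)\le C\,\varepsilon^{-1/(2r+8)}.$$

*(iii) If $\mathcal G$ has no hub, then $\mathrm{Leak}(\varepsilon)$ satisfies both bounds in (5).*

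***Proof.*** Part (i) holds because there are no non-neighbors. In (iii), leakage is at most the number of bits an agent receives, which gives the upper bound. The lower bound follows from Lemma 5 and the reduction in Appendix A.2. We prove (ii) in three steps.

*Step 1: a short common message.* We show that a string of $C\delta^{-1/(r+4)}$ bits, together with neighboring data, lets every agent recover its optimal control to accuracy $C\delta$.

Take $(x,p)$ from Lemma 1. Consider the triple integrals, from time zero, of functions with $C^{r+1}$ norm at most $C_0$. They form a bounded set in $C^{r+4}$. By Lemma 3(a), the string can specify such a function $\tilde x$ so that the triple integral $E$ of $\tilde x-x$ satisfies $\|E\|_\infty\le\delta$. Interpolation gives
$$\|\ddot E\|_\infty\le C\delta^{(r+2)/(r+4)}\le C\sqrt\delta.$$
The string also gives $p(0)$ to accuracy $\delta$.

Agent $i$ integrates (3) forward for all $j\in\bar{\mathcal N}_i$, using $\tilde x_k$ in place of $x_k$ for $k\notin\bar{\mathcal N}_i$. Let $z=(x_j,p_j)_{j\in\bar{\mathcal N}_i}$ be the true solution and $z+\Delta$ the computed one. Then
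$$\dot\Delta=F(z+\Delta)-F(z)+BE^{(3)},\qquad\Delta(0)=O(\delta).$$
Here $F\in C^{r-1}$ is the vector field of this subsystem without the outside states. The matrix $B$ is constant, and its nonzero rows belong to the costates $p_j$, $j\in\mathcal N_i$.

Gronwall's inequality for $\Delta-B\ddot E$ gives $\|\Delta\|_\infty\le C\sqrt\delta$. Hence, with $A(t)=DF(z(t))$,
$$\dot\Delta=A\Delta+BE^{(3)}+O(\delta).$$
Put $B_1=AB$ and $B_2=AB_1-\dot B_1$. The matrix $B_1$ involves only costate derivatives of $F$, and $F$ is polynomial in the costates. Thus $B_1$ is bounded in $C^{r-1}$, and $B_2$ is bounded in $C^1$. The function
$$\Xi=\Delta-B\ddot E-B_1\dot E-B_2E$$
satisfies
$$\dot\Xi=A\Xi+(AB_2-\dot B_2)E+O(\delta),\qquad\Xi(0)=O(\delta).$$
Therefore $\|\Xi\|_\infty\le C\delta$.

The equations of agent $i$ contain no other agent's costate, so its rows of $B$ and $B_1$ vanish. Its own state, costate and control therefore have error at most $C\delta$.

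*Step 2: the upper bound.* First let the family be finite. Each agent sends its data to its neighbors. Assign every agent outside the hub to one of its neighbors in the hub. The hub computes the string of Step 1, directly if it is one vertex and by Lemma 3(c) otherwise. It then sends the string to everyone.

The law of each view depends only on the string and on the agent's own and neighboring data. We obtain control accuracy $C\delta$ with leakage at most $C\delta^{-1/(r+4)}$.

For cost accuracy on all admissible instances, each agent first rounds its data to a finite $\varepsilon$-net of admissible data. Distances between dynamics are measured uniformly on a sufficiently large ball. For controls bounded in $L^2$, rounding changes the cost by $O(\varepsilon)$. Apply the preceding protocol with $\delta=\sqrt\varepsilon$ and use (4). Replacing $\varepsilon$ by $\varepsilon/C$ gives the upper bound.

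*Step 3: the lower bound.* Choose agents $i,k$ at distance two, and take $Q=\mathcal L\otimes e_1e_1'$ and $R=I$. Each agent starts at zero, uses one input, and has a clock as its second coordinate. The remaining coordinates after the second are constant. The vector $\xi\in\mathbb R^N$ of first coordinates obeys
$$\dot\xi=u+\omega e_k,$$
where $\omega$ is a private smooth function of agent $k$'s clock. These instances are classical by Lemma 2, and
$$J(u)-J^*\ge\tfrac12\|u-u^*\|_2^2. \tag{6}$$

By (3), the optimal control solves $\ddot u=\mathcal L(u+\omega e_k)$ with $\dot u(0)=u(T)=0$. Expand in the normalized basis $\cos(\vartheta_lt)$, where $\vartheta_l=(l+\frac12)\pi/T$ and $l\ge0$. The coefficients satisfy
$$\hat u_{i,l}=\vartheta_l^2\big[(\vartheta_l^2I+\mathcal L)^{-1}\big]_{ik}\,\hat\omega_l.$$
The Neumann series of this inverse about its diagonal part has nonnegative terms. A path of length two contributes at least $(\vartheta_l^2+N)^{-3}$. Hence $|\hat u_{i,l}|\ge c\vartheta_l^{-4}|\hat\omega_l|$.

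Fix a nonzero $\psi_0\in C_c^\infty(0,1)$ with $\|\psi_0\|_{C^r}\le1$. Put $h=T/M\le1$, and consider the drifts
$$h^r\sum_{l=0}^{M-1}\sigma_l\,\psi_0(t/h-l).$$
By the Gilbert–Varshamov bound, there are $2^{cM}$ sign vectors $\sigma$ at pairwise Hamming distance at least $M/4$. The difference $\omega$ of two such drifts satisfies $\|\omega\|_2\ge ch^r$ and $\|\dot\omega\|_2\le Ch^{r-1}$. Hölder's inequality gives
$$\Big(\sum_l\vartheta_l^{-8}\hat\omega_l^2\Big)^{1/2}\ge\frac{\|\omega\|_2^5}{\|\dot\omega\|_2^4}\ge ch^{r+4}.$$
The optimal controls of agent $i$ are therefore $ch^{r+4}$-separated in $L^2$.

For a suitable $M$ of order $\delta^{-1/(r+4)}$, an output within $\delta$ of $u_i^*$ identifies $\sigma$. Fano's inequality, with $\sigma$ uniform, gives leakage at least $c\delta^{-1/(r+4)}$. By (6), cost accuracy $\varepsilon$ permits $\delta=\sqrt{2\varepsilon}$. ∎

We now use the error criterion and the regularity assumption of [1].

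**Theorem 3.**

*(i) There is $\varepsilon_0>0$ with the following property. For every $M$, there is a family of $4^M$ classical instances, with $2^M$ possible models for each of two agents, on which control accuracy $\varepsilon_0$ requires length at least $cM-C$. If $\mathcal G$ has no hub, it also requires leakage at least $cM-C$.*

*(ii) If $\mathcal G$ has a hub, then control accuracy $\varepsilon$ is attainable on every finite admissible family with leakage at most $C\varepsilon^{-1/(r+4)}$. Unless $\mathcal G$ is complete, some finite classical family requires leakage at least $c\varepsilon^{-1/(r+4)}$.*

***Proof.*** Part (i) is proved in Appendix B. Part (ii) follows from Steps 2 and 3 above, with $\delta$ proportional to $\varepsilon$. ∎

The upper bound in Theorem 1 is attained by Algorithm 1. Let $\mathbb B\subset\mathbb R^n$ be the ball of radius $C_0+2$ about zero.

**Algorithm 1: Near-optimal control from compressed curve integrals**

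1. Each agent broadcasts admissible data $\hat D_i$ from a fixed net. They approximate $f_i,g_i$ within $\sqrt\varepsilon$ in $C^1(\mathbb B)$, and $x_{i0}$ within $\varepsilon$.
2. For every initial costate in a $\sqrt\varepsilon$-grid of $\{\|p\|\le C_0\}$, all agents integrate (3) forward with the data $\hat D$. They keep the controls of those solutions with $\|x\|_\infty,\|p\|_\infty\le C_0+1$.
3. Each agent uses Lemma 6 in Appendix A to broadcast its term of the cost correction (7), for all these controls at once.
4. All agents select the first control with the smallest corrected cost.

**Remark 3.** Condition (A2) is used only for the upper bound in (5) and its consequence in Theorem 2(iii). Without it, broadcasting the models still gives the upper bound $C\varepsilon^{-n/r}$. The exact exponent for agents that can stop is not determined here.

**Remark 4.** The hard instances for Theorem 1 are not claimed to be classical. Those for Theorem 3(i) are classical and strongly convex, with a modulus that tends to zero as $M$ grows. Theorem 3 is compatible with convergence on each fixed instance. It shows that bounded data and a smooth HJB solution cannot yield a uniform bit bound for any algorithm.

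## 5. Application to the multi-UGV topology

The five unmanned ground vehicles (UGVs) in [1] have $n=3$ and $m=2$. Their links are
$$\{1,2\},\quad\{2,3\},\quad\{2,5\},\quad\{4,5\}.$$
This tree has no hub. Lemma 4 holds with $\mathcal S=\{1,2,3\}$, $a=1$, $b=4$, $i=5$ and $j=2$.

Take $r=3$, so that $\alpha=6/7$. In the worst case, cost accuracy $\varepsilon$ forces agent 5 to learn $\varepsilon^{-6/7}$ bits about agent 1, or agent 2 to learn that much about agent 4, up to logarithmic factors. This statement concerns admissible dynamics on this graph, not the particular unicycle model simulated in [1].

Adding any one of the links $\{1,4\}$, $\{1,5\}$, $\{2,4\}$, $\{3,4\}$ or $\{3,5\}$ creates a hub. The remaining link $\{1,3\}$ does not. The theorems give the following orders, with logarithmic factors omitted.

| Quantity | Original graph | With a hub |
|---|---|---|
| Communication for cost accuracy $\varepsilon$ | $\varepsilon^{-6/7}$ | $\varepsilon^{-6/7}$ |
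| Leakage for cost accuracy $\varepsilon$ | $\varepsilon^{-6/7}$ | $\varepsilon^{-1/14}$ |
| Leakage for control accuracy $\varepsilon$, over finite classical families | unbounded | $\varepsilon^{-1/7}$ |

## Appendix A. Proof of Theorem 1

### A.1. Upper bound

The following lemma compresses many curve integrals at once. Its random rounding is a form of Maurey's empirical method [15]. The gain of half a derivative parallels the smoothing of the X-ray transform [16].

**Lemma 6.** *Consider at most $\varepsilon^{-C}$ public signed measures $\mu$ on $\mathbb B$. Suppose that each $|\mu|$ gives mass at most $Ch$ to every ball of radius $h$. If $\|\phi\|_{C^r}\le L$, a message of $C\varepsilon^{-\alpha}\ell^{\alpha+2}$ bits determines all the integrals $\int\phi\,d\mu$ within $C\varepsilon$.*

***Proof.*** Expand $\phi$ in compactly supported wavelets with $r$ vanishing moments [17], normalized in the supremum norm. Include the scaling functions at scale one. At each dyadic scale $h\le1$, at most $Ch^{-n}$ functions meet $\mathbb B$. Their supports have diameter $O(h)$ and bounded overlap, and their coefficients are at most $Ch^r$ in magnitude. Their integrals $b_k$ against any $\mu$ satisfy
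$$|b_k|\le Ch,\qquad\sum_k|b_k|\le C,\qquad\sum_kb_k^2\le Ch.$$

Put $\delta=\varepsilon/\ell$. Discard the scales $h<\delta^{1/r}$, at an error of $O(\delta)$. At each of the $O(\ell)$ remaining scales, round the coefficients independently and without bias to adjacent multiples of
$$\Delta_h=\max\{\delta h^{-1/2},\ \delta^2h^{-r-1}\}.$$
Each rounded coefficient has variance at most $\min\{\Delta_h^2,C\Delta_hh^r\}\le C\delta^2/h$.

The error in one integral is thus a sum of independent centered terms with total variance at most $C\delta^2\ell$. Each term has magnitude at most $Ch\Delta_h\le C\delta$. By Bernstein's inequality and a union bound, all errors are at most $C\delta\ell$ with probability at least $3/4$.

The expected number of nonzero rounded coefficients at scale $h$ is at most
$$Ch^{-n}\min\{1,\ h^{2r+1}\delta^{-2}\}.$$
On $[\delta^{1/r},1]$, this expression is largest at $h=\delta^{1/(r+1/2)}$ or at $h=\delta^{1/r}$. Its values there are $C\delta^{-n/(r+1/2)}$ and $C\delta^{-(n-1)/r}$.

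By Markov's inequality, some rounding is accurate and has at most $C\delta^{-\alpha}\ell$ nonzero coefficients. The sender chooses such a rounding. Each nonzero coefficient needs $O(\ell)$ bits for its index and value. ∎

We now analyze Algorithm 1. By Lemma 3(a), its first step uses $C\varepsilon^{-n/(2r-2)}$ bits. This is at most $C\varepsilon^{-\alpha}$, because $2r-2\ge r+\frac12$.

On the region used in the second step, the vector fields (3) for $D$ and $\hat D$ are uniformly Lipschitz and differ by $O(\sqrt\varepsilon)$. The grid point nearest the optimal $p(0)$ therefore yields a retained control within $C\sqrt\varepsilon$ of $u^*$. By (4), its cost is at most $J^*+C\varepsilon$.

Fix any retained control $u$. Let $x$ be its state under $D$, and let $\hat x$ and $\hat J(u)$ be its state and cost under $\hat D$. Gronwall's inequality gives $\|x-\hat x\|_\infty\le C\sqrt\varepsilon$. The $C^1$ approximation then gives
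$$\tfrac d{dt}(x_i-\hat x_i)=A_i(x_i-\hat x_i)+(f_i-\hat f_i)(\hat x_i)+(g_i-\hat g_i)(\hat x_i)u_i+O(\varepsilon),$$
where $A_i=\partial_{x_i}(\hat f_i+\hat g_iu_i)(\hat x_i)$. Define $q_i$ by $-\dot q_i=A_i'q_i+(Q\hat x)_i$ and $q_i(T)=0$. Integration by parts yields
$$J(u)=\hat J(u)+\sum_i\int_0^Tq_i'\big[(f_i-\hat f_i)(\hat x_i)+(g_i-\hat g_i)(\hat x_i)u_i\big]dt+O(\varepsilon). \tag{7}$$

The unknown terms are integrals of entries of $f_i,g_i$ along public curves $\hat x_i$, with bounded public weights. These curves have bounded acceleration and, by (A2), speed at least $1/L$. Hence $[0,T]$ splits into $O(1)$ intervals, on each of which the projection of $\hat x_i$ on some unit vector grows at rate at least $1/(2L)$. The curve therefore spends time $O(h)$ in any ball of radius $h$.

There are at most $\varepsilon^{-C}$ retained controls, so Lemma 6 applies. All their costs are estimated within $C\varepsilon$, and the selected control costs at most $J^*+C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the upper bound.

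### A.2. Lower bound

We construct a public system with an $n$-parameter family of optimal controls. The parameter selects a line, which both $a$ and $b$ traverse. Private drifts then reward selected lines, so that a near-optimal control detects a line rewarded by both agents.

Put $d=n-1$. For $\lambda=(\xi,\nu)\in\mathbb R^d\times\mathbb R$, define
$$\gamma_\lambda(\tau)=\xi+\nu\tau e_1,\qquad0\le\tau\le1.$$

*Step 1: a quadratic cost that selects a common line.* Let $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^{dN}$. Two scalar coordinates are *linked* if they belong to the same agent or to neighbors. A matrix is *local* if it is symmetric positive definite and equals the identity outside one $2\times2$ principal block on linked coordinates. Inverses of local matrices are local.

Every matrix of positive determinant is a product of local matrices; compare [18]. To see this, note that a $2\times2$ matrix with eigenvalues $2$ and $1$ has the form
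$$Z\operatorname{diag}(2,1)Z^{-1}=(ZZ')\big((Z')^{-1}\operatorname{diag}(2,1)Z^{-1}\big),$$
a product of two symmetric positive definite matrices. Multiplying triangular matrices of this kind by $\operatorname{diag}(\frac12,1)$ gives all shears on linked coordinates. Commutators along paths give all other shears. Shears and positive diagonal matrices generate all matrices of positive determinant.

Let $E_a:\mathbb R^n\to\mathbb R^{dN}$ place $\xi$ in $\theta_a$ and $\nu$ in the first coordinate of a chosen neighbor of $a$, with zeros elsewhere. Let $P_a$ be the local matrix with block $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ on the first coordinates of $a$ and that neighbor. Define $E_b$ and $P_b$ in the same way.

Since $dN>n$, some matrix of positive determinant takes $P_aE_a$ to $E_b$. Thus there are $S\ge3$ and local matrices $P^{(2)},\dots,P^{(S)}$ with
$$P^{(2)}=P_a,\qquad P^{(S)}=P_b,\qquad P^{(S-1)}\cdots P^{(2)}E_a=E_b.$$

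Divide $[0,T]$ into $2S$ intervals, alternately called *moving* and *resting*. Choose a smooth $\chi$ supported in the interiors of the moving intervals, with $\int\chi^2=1$ on each. For $v\in L^2$, let $\dot\theta=\chi v$ and $\theta(0)=\theta^0=0$. Write $\theta^k$ for the value of $\theta$ on the $k$th resting interval. Define
$$\begin{aligned}2\mathcal Q(v)={}&\|v\|_2^2-\|E_a'\theta^1\|^2\\&+\sum_{k=2}^S\Big[(\theta^k)'\big((P^{(k)})^{-1}-I\big)\theta^k+(\theta^{k-1})'\big(P^{(k)}-I\big)\theta^{k-1}\Big].\end{aligned}\tag{8}$$
Completing squares gives
$$\begin{aligned}2\mathcal Q(v)={}&\Big[\|v\|_2^2-\sum_{k=1}^S\|\theta^k-\theta^{k-1}\|^2\Big]+\|(I-E_aE_a')\theta^1\|^2\\&+\sum_{k=2}^S\big\|(P^{(k)})^{-1/2}(\theta^k-P^{(k)}\theta^{k-1})\big\|^2.\end{aligned}$$

The bracket is nonnegative by the Cauchy–Schwarz inequality. Hence $\mathcal Q\ge0$. Its kernel $\Gamma$ consists of the controls $v^\lambda$ with $\theta^1=E_a\lambda$, with $\theta^k=P^{(k)}\theta^{k-1}$, and with $v=\chi(\theta^k-\theta^{k-1})$ on the $k$th moving interval. The operator representing $2\mathcal Q$ is the identity plus a finite-rank operator. Consequently,
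$$\mathcal Q(v)\ge c\operatorname{dist}(v,\Gamma)^2. \tag{9}$$

Let $\tau_a(t)$ be the integral of $\chi^2$ over the part of the second moving interval before $t$. Define $\tau_b(t)$ using the last moving interval. Under $v^\lambda$, agent $i\in\{a,b\}$ satisfies
$$\theta_i=\gamma_\lambda(\tau_i(t)),\qquad v_i=\chi\nu e_1 \tag{10}$$
on its respective interval.

*Step 2: truncation.* Choose $\rho$ such that $\|\theta_i^k\|\le\rho$ under every $v^\lambda$ with $\lambda\in[-2,2]^n$. In the state terms of (8), replace each $\theta_i^k$ by its image under a smooth compactly supported map that is the identity on the ball of radius $\rho+1$. Their total contribution to $\mathcal Q$ is now bounded in magnitude by a constant $C_1$.

Add $(C_1+1)\sum_{i,k}\phi_0(\theta_i^k)$. Here $0\le\phi_0\le1$ is smooth, vanishes on the ball of radius $\rho$, and equals one outside the ball of radius $\rho+1$. The resulting functional has the form
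$$J_0(v)=\tfrac12\|v\|_2^2+\sum_kU_k(\theta^k)$$
and satisfies
$$J_0\ge\min\{1,\mathcal Q\},\qquad J_0(v)\ge\tfrac12\|v\|_2^2-C,\qquad J_0(v^\lambda)=0\ \text{ for }\lambda\in[-2,2]^n. \tag{11}$$
Each $U_k$ is a finite sum of single-agent terms $\phi(\theta_i)$ and products $\phi_1(\theta_i)\phi_2(\theta_j)$ over edges. All factors are smooth and constant outside compact sets.

*Step 3: realization with a consensus cost.* We seek outputs
$$y_i=y_{i0}+\kappa t+H_i(t,\theta_i)$$
such that $\frac12\int_0^Ty'\mathcal Ly\,dt$ equals $\sum_kU_k(\theta^k)$ plus a constant. The common term $\kappa t$ cancels, so
$$\tfrac12y'\mathcal Ly=\text{const}+(\mathcal Ly_0)'H+\tfrac12H'\mathcal LH.$$
Give each term of $U_k$ its own subinterval of the $k$th resting interval. Below, $\zeta$ is smooth and supported inside that subinterval, and unspecified components of $H$ vanish.

For a product term, set $H_i=\zeta\phi_1$ and $H_j=-\zeta\phi_2$, with $\int\zeta=0$ and $\int\zeta^2=1$. This contributes
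$$\phi_1\phi_2+\tfrac12\mathcal L_{ii}\phi_1^2+\tfrac12\mathcal L_{jj}\phi_2^2,$$
independently of $y_0$. Cancel the two squares by adding single-agent terms.

For a single-agent term $\phi$, set $H_i=\zeta F(\theta_i)$ with $\int\zeta=1$. We need
$$(\mathcal Ly_0)_iF+\tfrac12\mathcal L_{ii}\|\zeta\|_2^2F^2=\phi.$$
No row of $\mathcal L$ vanishes, so we can make every $|(\mathcal Ly_0)_i|$ large. The discriminants are then uniformly positive. Each equation has a smooth solution that is bounded with all its derivatives.

Choose $\kappa\ge1+\max_i\|\partial_tH_i\|_\infty$. Then
$$(s,\theta_i)\longmapsto x_i=\big(y_{i0}+\kappa s+H_i(s,\theta_i),\ \theta_i\big)$$
is a diffeomorphism of $\mathbb R^n$. It and its inverse have bounded derivatives of every positive order. In the coordinates $(s,\theta_i)$, define agent $i$ by
$$\dot s=1,\qquad\dot\theta_i=\chi(s)u_i+\chi(s)^2w_i(\tau_i(s),\theta_i)e_1,\qquad(s,\theta_i)(0)=0.$$
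The term with $w_i$ is present only for $i\in\{a,b\}$, and $w_i$ is compactly supported in $(0,1)\times\mathbb R^d$. Any surplus inputs have zero columns in $g_i$. They can only increase the cost and will be ignored.

Take $Q=\mathcal L\otimes e_1e_1'$ and $R=I$. The instance is admissible whenever $\|w_i\|_{C^r}\le1$. In particular, (A2) follows from $\dot s=1$.

The substitution $v_i=u_i+\chi w_ie_1$ is a bijection of $L^2$. It gives $J=\text{const}+J_0(v)+J_1(v)$, where
$$J_1(v)=\sum_{i\in\{a,b\}}\int_0^T\big(-\chi w_i\,e_1'v_i+\tfrac12\chi^2w_i^2\big)dt.$$
Define
$$G_i(\lambda)=\nu\int_0^1w_i(\tau,\gamma_\lambda(\tau))\,d\tau,\qquad G=G_a+G_b.$$
If $\|w_i\|_{C^1}\le\eta\le1$, then $J_1$ and $G$ are $C\eta$-Lipschitz on bounded sets. Also, using (10),
$$|J_1(v)|\le C\eta(1+\|v\|_2),\qquad0\le J_1(v^\lambda)+G(\lambda)\le C\eta^2. \tag{12}$$

*Step 4: encoding the inputs.* Choose an odd $\Psi\in C_c^\infty((-\frac12,\frac12)^d)$ such that $\psi=\partial_1^2\Psi$ has maximum $1$, and hence minimum $-1$. Choose $0\le\beta\in C_c^\infty(0,1)$ with $\int\beta=1$. Let $C_2,C_3$ be large constants, and set
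$$\begin{aligned}h&=(C_3\varepsilon\sqrt\ell)^{1/r},&K&=1&&\text{if }n\ge2r+1,\\h&=(C_3\varepsilon\sqrt\ell)^{1/(r+1/2)},&K&=\lfloor1/(20C_2h)\rfloor&&\text{otherwise.}\end{aligned}$$
Use the slopes $\nu_j=1+jC_2h\in[1,1.05]$ for $1\le j\le K$. Index the input bits by pairs $k=(\xi_k,\nu_j)$ with $\xi_k\in h\mathbb Z^d\cap[0,1]^d$. Their number is
$$M\ge cKh^{-d}\ge c(\varepsilon\sqrt\ell)^{-\alpha}. \tag{13}$$

Alice and Bob share independent uniform signs $\sigma_k$. They set $w_a=w^X$ and $w_b=w^Y$, where
$$w^X(\tau,\theta)=10\varepsilon\,\beta(\tau)\sum_k\sigma_kX_k\,\psi\Big(\frac{\theta-\gamma_k(\tau)}h\Big).$$
Terms with the same slope have disjoint supports. At a fixed point, a derivative of order $l\le r$ is therefore a sum of at most $K$ independently signed terms, each of magnitude at most $C\varepsilon h^{-l}$. Since $\varepsilon\sqrt{K\ell}\le h^r/C_3$, Hoeffding's inequality shows that its magnitude exceeds $h^{r-l}/2$ with probability at most $2e^{-cC_3^2\ell}$.

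The support of $w^X$ is bounded, and all derivatives of order at most $r+1$ are at most $\varepsilon^{-1}$. Take a union bound over a grid of mesh $\varepsilon^2$. For large $C_3$ and each $X$, with probability at least $0.99$,
$$\|w^X\|_{C^r}\le1,\qquad\|w^X\|_{C^1}\le\eta:=h^{r-1}=o(\sqrt\varepsilon). \tag{14}$$
The last relation uses $r\ge3$. A player for whom (14) fails uses the zero function instead, so the instance is always admissible. Assume from now on that (14) holds for both players.

Write $G(\lambda)=10\varepsilon\nu\sum_jI_j$, where
$$I_j=\int_0^1\beta(\tau)\sum_{k\text{ of slope }\nu_j}\sigma_k(X_k+Y_k)\,\psi\Big(\frac{\xi-\xi_k+(\nu-\nu_j)\tau e_1}h\Big)d\tau.$$
We have $|I_j|\le\max_k(X_k+Y_k)$. Two integrations by parts also give $|I_j|\le Ch^2/(\nu-\nu_j)^2$, with a constant depending only on $\beta$ and $\Psi$.

For large $C_2$, all slopes except one nearest to $\nu$ therefore contribute at most $0.01$ to $\sum_j|I_j|$. If $|\nu-1|>0.1$, then $|G|\le C\varepsilon Kh^2=o(\varepsilon)$. It follows that $|G|\le23\varepsilon$ always, and that
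$$G\le12\varepsilon\quad\text{everywhere, if }X,Y\text{ are disjoint.} \tag{15}$$
If $X_k=Y_k=1$, take the slope of $k$ and a point $\xi$ with $\sigma_k\psi((\xi-\xi_k)/h)=1$. This gives
$$G(\lambda^*)\ge19.9\varepsilon\quad\text{for some }\lambda^*\in[-2,2]^n. \tag{16}$$

*Step 5: decoding.* Suppose that the sets intersect and the output has cost at most $J^*+\varepsilon$. Compare it with $v^{\lambda^*}$. By (11), (12) and (16),
$$J_0(v)+J_1(v)\le-18\varepsilon.$$
By (11) and (12), this implies $\|v\|_2\le C$ and $J_0(v)<1$. Hence $J_0(v)\ge\mathcal Q(v)$.

Let $v^\lambda$ be the orthogonal projection of $v$ on $\Gamma$, and put $\delta=\|v-v^\lambda\|_2$. Then $\|\lambda\|\le C$. Using (9), (12) and the Lipschitz bound on $J_1$, we obtain
$$c\delta^2\le G(\lambda)-18\varepsilon+C\eta\delta.$$
Since $G\le23\varepsilon$ and $\eta=o(\sqrt\varepsilon)$, we have $\delta\le C\sqrt\varepsilon$. The same inequality then gives $G(\lambda)\ge18\varepsilon-o(\varepsilon)$.

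From $u_a$, Alice computes $\big(\theta_a^1,\ e_1'(\theta_a^2-\theta_a^1)\big)$ and rounds it to accuracy $\varepsilon$. The result $\hat\lambda$ is within $C\sqrt\varepsilon$ of $\lambda$. The Lipschitz bound on $G$ gives $G(\hat\lambda)\ge17\varepsilon$.

On any input, Alice computes $\hat\lambda$ in this way, replacing it by zero if its norm exceeds the bound just obtained. She sends $\hat\lambda$, and also $G_a(\hat\lambda)$ to accuracy $\varepsilon$. This takes $O(\ell)$ bits. Bob adds $G_b(\hat\lambda)$ and declares an intersection exactly when the sum exceeds $15\varepsilon$. By (15), he is also correct for disjoint sets.

The total error probability is at most $0.12$. Lemma 5 and (13) prove the lower bounds in Theorem 1 and Theorem 2(iii). ∎

## Appendix B. Proof of Theorem 3(i)

Agent $b$ will encode $Y$ in a constant drift. The dynamics of agent $a$ will convert the effect of that drift into a control of fixed size, whose sign decides disjointness.

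*Step 1: the linear part.* Give each agent internal coordinates $(s_i,\xi_i,z_i)$, starting at zero, with
$$\dot s_i=1,\qquad\dot\xi_i=u_{i,1}+\omega\,\mathbf 1_{\{i=b\}},\qquad\dot z_i=u_{i,2}.$$
Further coordinates are constant, and further inputs have no effect. Bob chooses $\omega=\omega_Y$, where the $2^M$ numbers $\omega_Y\in[1,2]$ are distinct.

The minimizer of $\frac12\int(\|u\|^2+\xi'\mathcal L\xi)\,dt$ satisfies
$$\ddot\xi=\mathcal L\xi,\qquad\xi(0)=0,\qquad\dot\xi(T)=\omega e_b. \tag{17}$$
By linearity, $\xi_a=\omega\varphi(t)$ for a fixed smooth $\varphi$. If $l$ is the distance between $a$ and $b$, then $\varphi^{(2l+1)}(T)=(\mathcal L^l)_{ab}\ne0$. We may therefore choose $0\le\beta\in C_c^\infty(0,T)$, with $\int\beta=1$, supported where $\varphi\ne0$.

*Step 2: the dynamics of agent $a$.* Alice chooses a smooth compactly supported $F_X:\mathbb R\to[-1,1]$. Near each $\omega_Y$, it equals $1$ if $X,Y$ are disjoint and $-1$ otherwise.

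Fix smooth functions $\phi_1,\phi_2$, bounded with all their derivatives, such that $\phi_1(z)=z$ and $\phi_2(z)=z^2$ on $[-2,2]$, and $\partial_z^2\phi_2\le2$ everywhere. Fix $\zeta\in C_c^\infty(\mathbb R)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[0,T]$. With $\vartheta=\pi/(2T)$, put
$$W(s,\xi,z)=-\tfrac12(1-\mu)\vartheta^2\zeta(s)\phi_2(z)-\kappa\mu\,\beta(s)\phi_1(z)F_X\big(\xi/\varphi(s)\big).$$
The last term is zero off the support of $\beta$. The constant $\kappa\le1/T$ is small and independent of $M$. The number $\mu>0$ is small depending on $M$. In particular, we require $\|W\|_{C^{r+1}}\le C$.

For $i\ne a$, use the internal coordinates as the state. For agent $a$, replace the first coordinate by
$$y=\sqrt{(y_0+s)^2+2W}$$
when $s\in\operatorname{supp}\zeta$, and by $y=y_0+s$ otherwise. For a large constant $y_0$, this function is smooth and $\partial_sy\ge\frac12$. The coordinate change is thus a diffeomorphism. Its derivatives and those of its inverse, of orders $1$ to $r+1$, are bounded independently of $M$.

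Take $R=I$ and $Q=I_N\otimes e_1e_1'+\mathcal L\otimes e_2e_2'$. The instance is admissible. From any initial pair $(t,x)$, its cost is a term independent of $u$ plus
$$\int_t^T\Big[\tfrac12\|u\|^2+\tfrac12\xi'\mathcal L\xi+W(s_a,\xi_a,z_a)\Big]. \tag{18}$$

*Step 3: the instance is classical.* On an interval of length at most $T$, a function $z$ vanishing at the left endpoint satisfies
$$\vartheta^2\|z\|_2^2\le\|\dot z\|_2^2. \tag{19}$$
Let $v_1,v_2$ be variations of $u_{a,1},u_{a,2}$, and let $v_0$ collect the variations of all other inputs. By (19), the second variation of (18) is at least
$$\|v_0\|_2^2+\|v_1\|_2^2+\mu(1-C\kappa)\|v_2\|_2^2-C_M\mu\big(\|v_1\|_2^2+\|v_1\|_2\|v_2\|_2\big),$$
where $C_M$ depends on $M$ but not on $\mu$. Choose $\kappa$ with $C\kappa\le\frac12$. For small $\mu$, Young's inequality bounds this expression below by $\frac\mu4\sum_{l=0}^2\|v_l\|_2^2$. Lemma 2 applies.

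*Step 4: the optimal control decides disjointness.* Let $\bar z$ solve
$$-\ddot{\bar z}-(1-\mu)\vartheta^2\bar z=\kappa\mu\beta,\qquad\bar z(0)=\dot{\bar z}(T)=0. \tag{20}$$
By (19), the solution exists and is unique. Testing (20) against $\bar z$ gives $\mu\|\dot{\bar z}\|_2^2\le\kappa\mu\|\bar z\|_\infty$. Hence $\|\bar z\|_\infty\le\kappa T\le1$.

Take $\xi$ from (17), put $z_a=F_X(\omega_Y)\bar z$, and put $z_i=0$ for $i\ne a$. Since $F_X$ is constant near $\omega_Y$, we have $\partial_\xi W=0$ along this trajectory. It therefore satisfies the Euler–Lagrange equations and boundary conditions of (18). By strong convexity, it is the optimal trajectory.

Testing (20) against $\sin\vartheta t$ now gives
$$\int_0^Tu_{a,2}^*(t)\cos(\vartheta t)\,dt=F_X(\omega_Y)\,c_0,\qquad c_0=\frac\kappa\vartheta\int_0^T\beta(t)\sin(\vartheta t)\,dt>0.$$
The constant $c_0$ is independent of $M$ and $\mu$. With $\varepsilon_0=c_0/(2T)$, any control within $\varepsilon_0$ of $u^*$ gives this integral the same sign. Alice therefore decides disjointness from $u_a$ and announces the answer in one bit. Lemma 5 completes the proof. ∎
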